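# Near Neighbor Search for All Symmetric Norms via Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a data structure for approximate near neighbor search under an arbitrary symmetric norm on $\mathbb R^d$. For $n$ points and any constant $\rho>0$, it has approximation $O(\log\log d)$, space $\mathrm{poly}(d)\,n^{1+\rho}$, and query time $\mathrm{poly}(d)\log n$. These are the guarantees that Indyk obtained for $\ell_\infty$. The best earlier result we know for general symmetric norms has approximation $\mathrm{poly}(\log\log n)$ and query time $n^{o(1)}$. Our structure is built without knowing the norm, so each query may choose its own. The construction regards the coordinates of a difference vector as samples of a loss, makes their conditional value at risk (CVaR) separable with an auxiliary threshold, and feeds one random coordinate at a time to an online learner.

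## 1 Introduction

We consider similarity search in a normed space. A set $P\subseteq\mathbb R^d$ of $n$ points and a radius $r$ are given in advance. In the *$c$-approximate near neighbor problem*, we receive a query $q$ that is within distance $r$ of $P$, and we must report a point of $P$ within distance $cr$ of $q$. The difficulty is to keep the space and the query time small when $d$ is large.

The appropriate distance depends on how a few large discrepancies should be weighed against many small ones. *Symmetric norms*, those invariant under permutations and sign changes of the coordinates, express such choices. They include the $\ell_p$ norms, Orlicz norms, top-$k$ norms, and all their sums and maxima.

For $\ell_\infty$, Indyk (2001) achieved approximation $O(\log\log d)$ with space about $n^{1+\rho}$ and query time $O(d\log n)$. For every symmetric norm with $d=n^{o(1)}$, Andoni et al. (2017) achieved approximation $\mathrm{poly}(\log\log n)$ with space $n^{1+o(1)}$ and query time $n^{o(1)}$.

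The general result is weaker in two ways: its approximation grows with $n$, and its query time is not logarithmic. This leaves open *whether every symmetric norm admits the guarantees known for $\ell_\infty$*.

### 1.1 Our Contribution

We answer this question affirmatively, allowing randomization and factors polynomial in $d$ in time and space. For $\rho>0$, define
$$
c(d,\rho)=1+\frac{\log\log d}{\log(1+\rho)}+\frac{\log(1+1/\rho)}{\rho}.
$$

- For every symmetric norm, we obtain approximation $O(c(d,\rho))$ with query time $\mathrm{poly}(d)\log n$. The space and preprocessing time are $n^{1+\rho}\,\mathrm{poly}(d,\log n)$ (Theorem 4.2). The approximation is $O(\log\log d)$ for constant $\rho$, and $O(1)$ for $\rho=(\log d)^{\Omega(1)}$.
- The structure does not depend on the norm. On the grid $\{0,\dots,\Delta\}^d$, a query produces a list of $\tilde O(d\log\Delta)$ points that contains an $O(c(d,\rho))$-approximate *nearest* neighbor for *all symmetric norms simultaneously* (Theorem 4.3).

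Our starting point is the approach of Soma and Yoshida (2020) to risk-averse learning. They adjoin a threshold that turns CVaR into an expectation, run an online algorithm on single samples, and convert its regret into a CVaR guarantee by conditioning on the past. In our setting the samples are coordinates and the learner's hypotheses are the data points. The data structure is the tree of the learner's possible executions.

### 1.2 Related Work

Andoni et al. (2017) embed a symmetric norm into an iterated product of top-$k$ norms. They then use data structures for product metrics, originating in Indyk (2002), which introduce the factors of $\log\log n$. For Orlicz norms they obtain approximation $O(\log\log d)$, with query time a small power of $n$. For arbitrary norms, Andoni et al. (2018) obtain approximation $O(\log d)$ in the cell-probe model.

An approximation of $o(\log\log d)$ with our time and space bounds would improve on Indyk's result for $\ell_\infty$. That result is optimal for deterministic decision trees (Andoni, Croitoru and Pătraşcu, 2008). We claim no lower bound for unrestricted data structures.

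Several ingredients come from earlier work. The doubly exponential tail argument in Lemmas 3.1 and 3.2, and the potential $W^{1+\rho}$, are due to Indyk (2001). Coordinate sampling for near neighbors goes back to Indyk and Motwani (1998). Polynomial-size families of rounded vectors or thresholds appear in Andoni et al. (2017) and Chakrabarty and Swamy (2019). Multiplicative weights combined with medians are standard in noisy search (Emamjomeh-Zadeh, Kempe and Singhal, 2016).

Our main new ingredient is a distribution over soft coordinate cuts. These cuts respect Indyk's potential, and they tolerate the coordinates on which a near neighbor is far from the query.

### 1.3 Organization

Section 2 recalls CVaR and exponential weights. Section 3 solves the search problem when the CVaR thresholds are given, and Section 4 deduces the results for symmetric norms. Section 5 concludes. The appendix proves three one-dimensional lemmas.

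## 2 Preliminaries

We assume $d\ge4$ and $n\ge2$. Logarithms are natural unless a base is shown, and $[s]_+=\max\{s,0\}$. We count arithmetic operations on real numbers. Preprocessing may also take logarithms and powers and draw uniform random numbers. Success probabilities refer to a fixed query.

For $x\in\mathbb R^d$ and $k\in\{1,\dots,d\}$, let $C_k(x)$ be the average of the $k$ largest values $|x_i|$. This is a norm, and it is the CVaR at level $k/d$ of $|x_i|$ for a uniformly random $i$. The sequence $C_k(x)$ is nonincreasing in $k$, while $kC_k(x)$ is nondecreasing.

**Lemma 2.1** (Rockafellar and Uryasev, 2000). *We have*
$$
C_k(x)=\min_{\tau\in\mathbb R}\Big\{\tau+\frac1k\sum_{i=1}^d[|x_i|-\tau]_+\Big\}.
$$

We also use the implication
$$
C_k(x)\le1\quad\Longrightarrow\quad\sum_{i=1}^d[|x_i|-1]_+\le k. \tag{1}
$$
It holds because only the $k$ largest values $|x_i|$ can exceed $1$, and their sum is at most $k$.

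**Lemma 2.2** (Fan, 1951). *If $C_k(x)\le C_k(y)$ for all $k\in\{1,\dots,d\}$, then $\|x\|\le\|y\|$ for every symmetric norm.*

Let $K$ be the set of powers of two in $\{1,\dots,d\}$. A *profile* is a vector $\tau=(\tau_k)_{k\in K}$ of positive thresholds. It defines the norm
$$
\|x\|_\tau=\max_{k\in K}\frac{C_k(x)}{\tau_k}.
$$

### 2.1 Exponential Weights

A learner starts with weights $w_0(p)=1$ for $p\in P$. In round $s$ it receives a loss $\ell_s\colon P\to[0,\infty]$ and forms $\tilde w_s=w_{s-1}e^{-\ell_s}$. It obtains $w_s$ from $\tilde w_s$ by *deleting* some points, that is, setting their weights to zero. Let $W_s$ and $\tilde W_s$ be the total weights. The *progress* in round $s$ is
$$
g_s=\log(W_{s-1}/\tilde W_s)\ge0.
$$
The usual regret bound (Littlestone and Warmuth, 1994) takes the following form.

**Lemma 2.3.** *If $p^*$ has finite losses and is not deleted in rounds $1,\dots,T-1$, then*
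$$
\sum_{s=1}^Tg_s\le\log n+\sum_{s=1}^T\ell_s(p^*).
$$

*Proof.* Since $W_s\le\tilde W_s$, the left-hand side is at most $\log(n/\tilde W_T)$. Moreover, $\tilde W_T\ge\tilde w_T(p^*)=\exp(-\sum_{s\le T}\ell_s(p^*))$. ∎

## 3 Fixed Thresholds

In this section we fix a profile $\tau$ and build a search tree for $\|\cdot\|_\tau$ with radius $1$. Given $\rho>0$, set
$$
\varepsilon=\min\{\rho,1\},\qquad \gamma=\frac{\varepsilon}{20},\qquad \delta=\frac{\varepsilon}{400d},\qquad H=\lceil170\,d\log n\rceil,
$$
$$
B=2+\frac{2\log(3\log(1/\delta))}{\log(1+\rho/2)},\qquad R=\max\Big\{4B,\ \frac{100\log(1/\gamma)}{\varepsilon}\Big\}.
$$
Note that $R=O(c(d,\rho))$, independently of $n$.

### 3.1 General Framework

Each node of the tree has weights $w$ on $P$, with total $W$. Distributions at a node refer to a point drawn with probability $w(p)/W$.

An internal node has a *feature* $X\colon\mathbb R^d\to\mathbb R$, a *position* $\theta$, and *penalties* $a,b\in[0,1]$. It has two children.

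- A query with $X(q)>\theta$ goes to the *upper* child. In this child, the weights of points with $X(p)\le\theta-1$ are multiplied by $a$.
- A query with $X(q)\le\theta$ goes to the *lower* child. In this child, the weights of points with $X(p)>\theta+1$ are multiplied by $b$.

Thus each path is a run of the learner of Section 2.1. Let $h$ and $l$ be the total weights of the upper and lower children before any deletion, divided by $W$. To keep the tree small, we will ensure that
$$
h^{1+\rho}+l^{1+\rho}\le1+2\delta. \tag{2}
$$

### 3.2 Hard and Soft Cuts

Let $X$ be a finitely supported real random variable, and write $\bar F(s)=\Pr(X>s)$. A position $\theta$ is *bad* for $X$ if
$$
\delta<\bar F(\theta-1)\le\tfrac23\qquad\text{and}\qquad \bar F(\theta+1)<\bar F(\theta-1)^{1+\rho/2}.
$$
The next three lemmas are proved in the appendix.

**Lemma 3.1.** *The bad positions have Lebesgue measure at most $B$.*

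**Lemma 3.2** (hard cuts). *For any weights and any feature, there is $\theta\in[2R,3R]$ such that (2) holds with $a=b=0$.*

**Lemma 3.3** (soft cuts). *Suppose that $\theta$ is not bad and $\bar F(\theta-1)\le2/3$. Let $\hat t=\max\{\bar F(\theta-1),\delta\}$, $a=\gamma\hat t$, and $b=\gamma$. Then (2) holds, and $h\le(1+\gamma)\hat t$.*

### 3.3 The Search Tree

A path is divided into *phases*, each with its own center $m$. Within a phase, *test nodes* look for a level $k$ at which the query is far from $m$. If there is none, any surviving point is a valid answer. Otherwise, *sampling nodes* inspect random coordinates. The phase ends when the total weight has dropped by a quarter.

**Algorithm 1: Construction of a node.** The root has unit weights. Every other node receives its weights as in Section 3.1, and it inherits the state $(m,W_{\rm start},k,\text{mode})$ unless specified otherwise.

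1. Delete all points of weight less than $n^{-\varepsilon}$, and let $W$ be the remaining weight. If no point remains, or the depth is $H$, create a *failure leaf* and stop.
2. If this is the root or $W<\frac34W_{\rm start}$, start a new phase. Let $m$ be a coordinatewise weighted median, and set $W_{\rm start}=W$, $k=1$, and mode = test.
3. If mode = test and $k>d$, create an *answer leaf* storing any remaining point, and stop.
4. If mode = test, use the feature $X(x)=C_k(x-m)/\tau_k$ and the hard cut of Lemma 3.2. In the lower child, double $k$. In the upper child, set mode = sample.
5. If mode = sample, consider the $2d$ features
$$
X_j(x)=\sigma(x_i-m_i)/\tau_k,\qquad j=(i,\sigma)\in\{1,\dots,d\}\times\{\pm1\}.
$$
Let $\Omega$ be the set of pairs $(j,\theta)$ such that $\theta\in[1,2Rk]$ is not bad for $X_j$. Define
$$
I(j,\theta)=-\log\max\{\Pr(X_j>\theta-1),\delta\}.
$$
Using fresh randomness, draw $(j,\theta)\in\Omega$ with density $1/(Z\,I(j,\theta))$, where $Z$ is the normalizing constant. Use the feature $X_j$ and the soft cut of Lemma 3.3.

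Densities and measures on $\Omega$ refer to counting measure in $j$ and Lebesgue measure in $\theta$.

Step 5 is well defined. The set $\Omega$ has positive measure because $2Rk-1>B$. Since weights never increase and $m$ was a median when the phase began, every $\theta\ge1$ satisfies
$$
\Pr(X_j>\theta-1)\le\frac{W_{\rm start}/2}{W}\le\frac23 .
$$
So Lemma 3.3 applies. It also follows that
$$
I\ge\log\tfrac32>\tfrac25\qquad\text{and}\qquad Z\le\tfrac52\cdot2d\cdot2Rk=10dRk. \tag{3}
$$

**Theorem 3.4.** *Algorithm 1 builds a tree in time $O(d^2n^{1+4\rho}\log^2n)$. The tree occupies $O(d^2n^{1+4\rho}\log n)$ words and has query time $O(d\log n)$. Every point $p$ reported for a query $q$ satisfies $\|q-p\|_\tau\le6R+1$. If some $p^*\in P$ satisfies $\|q-p^*\|_\tau\le1$, then a point is reported with probability at least $2/3$.*

The central step compares the loss of $p^*$ with the progress. A cut with large $I$ can make much progress, but it can also cause a large loss. Sampling with density proportional to $1/I$ cancels both effects. What remains are two sums of plus functions, which Lemma 2.1 and (1) control.

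**Lemma 3.5.** *Suppose that $\|q-p^*\|_\tau\le1$ and that $q$ reaches a sampling node at which $p^*$ has positive weight. Let $g$ and $\ell(p^*)$ be the progress and the loss on the edge that $q$ takes next. Conditionally on the path to this node,*
$$
\mathbf E[g]\ge\frac1{20d}\qquad\text{and}\qquad\mathbf E[\ell(p^*)]\le\frac\varepsilon8\,\mathbf E[g].
$$

*Proof.* We first bound the progress. In the current phase, $q$ took the upper child of the test node for $k$. Hence $C_k(q-m)/\tau_k>2R$. Applying Lemma 2.1 to $(q-m)/\tau_k$ with threshold $R$ gives
$$
\sum_j[X_j(q)-R]_+=\sum_{i=1}^d\Big[\frac{|q_i-m_i|}{\tau_k}-R\Big]_+\ge Rk.
$$
Fix $j$. By Lemma 3.1 and $1+B\le R$, the positions $\theta<X_j(q)$ with $(j,\theta)\in\Omega$ have measure at least
$$
\big[\min\{X_j(q),2Rk\}-1-B\big]_+\ge\min\{[X_j(q)-R]_+,\ Rk\}.
$$
Summing over $j$, the cuts that send $q$ to the upper child have measure at least $Rk$.

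For each such cut, Lemma 3.3 gives $g=-\log h\ge I-\gamma\ge I/2$. For all other cuts, $g\ge0$. Together with (3), this yields
$$
\mathbf E[g]\ge\frac{Rk}{2Z}\ge\frac1{20d}. \tag{4}
$$

Next we bound the loss. It is nonzero only if
$$
X_j(p^*)+1\le\theta<X_j(q)\qquad\text{or}\qquad X_j(q)\le\theta<X_j(p^*)-1.
$$
For $j=(i,\sigma)$, these positions have measure at most $[|q_i-p_i^*|/\tau_k-1]_+$. By (1), their total measure over all $j$ is at most $2k$.

On such a cut, the loss is at most $\log(1/\gamma)+I$. This is at most $3I\log(1/\gamma)$, because $I>2/5$ and $\log(1/\gamma)>2$. Therefore, by (4) and the choice of $R$,
$$
\mathbf E[\ell(p^*)]\le\frac{6k\log(1/\gamma)}{Z}\le\frac{12\log(1/\gamma)}{R}\,\mathbf E[g]\le\frac\varepsilon8\,\mathbf E[g].\qquad∎
$$

*Proof of Theorem 3.4.*

**Approximation.** Suppose that $q$ reaches an answer leaf storing $p$. In the last phase, the path took the lower child of a hard cut for every $k\in K$. Thus $\|q-m\|_\tau\le3R$. Since $p$ survived these cuts, $\|p-m\|_\tau\le3R+1$. The triangle inequality gives the claim.

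**Space and preprocessing.** Let $P_v$ be the set of points remaining at node $v$, and let $W_v$ be their total weight. Every internal node satisfies (2), and deletions only reduce weights. Since $H\le171d\log n$, the nodes at any one depth satisfy
$$
\sum_vW_v^{1+\rho}\le(1+2\delta)^Hn^{1+\rho}\le n^{1+\rho+\varepsilon}.
$$
Each remaining point has weight at least $n^{-\varepsilon}$. Hence, at that depth,
$$
\sum_v|P_v|\le\sum_v|P_v|^{1+\rho}\le n^{\varepsilon(1+\rho)}\sum_vW_v^{1+\rho}\le n^{1+4\rho}.
$$
So the tree has $O(Hn^{1+4\rho})$ nodes. Queries do not need the weights, and each node stores $O(d)$ words.

All probabilities used at node $v$ are step functions of $\theta$ with $O(|P_v|)$ steps per feature. By sorting, we can construct the node in time $O(d|P_v|\log n)$. Summing over nodes gives the preprocessing bound.

**Query time.** The weight at the start of a phase lies in $[1/n,n]$, and it is less than $3/4$ of the weight at the start of the previous phase. A path therefore has at most
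$$
1+\frac{2\log n}{\log(4/3)}\le9\log n
$$
phases, and at most $9d\log n$ test nodes.

At the start of each phase we compute $C_k(q-m)$ for all $k\in K$. This takes time $O(d)$, by linear-time selection on sets of geometrically decreasing size. Each node then takes constant time, and the depth is at most $H$.

**Success probability.** We use an online-to-batch argument (Cesa-Bianchi, Conconi and Gentile, 2004). Follow the path of $q$, and stop as soon as it reaches a leaf or $p^*$ is deleted. Let $\Gamma$ be the total progress, $\Lambda$ the total loss of $p^*$, and $S$ the number of sampling nodes traversed.

At a test node, $|X(q)-X(p^*)|\le C_k(q-p^*)/\tau_k\le1$, so $p^*$ incurs no loss. In particular, $\Lambda\le H\log(1/(\gamma\delta))$ is bounded. Lemma 2.3 gives
$$
\Gamma\le\log n+\Lambda.
$$

Whether round $s$ takes place at a sampling node is determined by the earlier cuts. We may therefore sum Lemma 3.5 over $s\le H$ and take expectations. Since progress is always nonnegative,
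$$
\mathbf E[\Lambda]\le\frac\varepsilon8\,\mathbf E[\Gamma],\qquad \mathbf E[S]\le20d\,\mathbf E[\Gamma].
$$
As $\varepsilon\le1$, it follows that $\mathbf E[\Gamma]\le\frac87\log n$. Consequently,
$$
\mathbf E[\Lambda]\le\frac{\varepsilon\log n}{7},\qquad \mathbf E[S]\le\frac{160\,d\log n}{7}.
$$

If $p^*$ is deleted, then $\Lambda>\varepsilon\log n$. If the stopped path reaches depth $H$, then $S\ge H-9d\log n>160d\log n$. By Markov's inequality, each of these events has probability at most $1/7$. When neither occurs, the path ends at an answer leaf. This has probability at least $5/7>2/3$. ∎

## 4 Symmetric Norms

The thresholds appropriate for a query are not known during preprocessing. We show that there are few enough choices to build a tree for each.

For $y\ne0$, define the profile $\tau(y)$ by
$$
\tau_k(y)=2^{\lceil\log_2C_k(y)\rceil}\qquad(k\in K).
$$
Call a profile *dyadic* if $\tau_1$ is an integer power of two and $\tau_{2k}\in\{\tau_k,\tau_k/2\}$ whenever $k,2k\in K$. For each value of $\tau_1$, there are $2^{|K|-1}\le d$ dyadic profiles.

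**Lemma 4.1.** *The profile $\tau(y)$ is dyadic, and $\|y\|_{\tau(y)}\le1$. For every $x\in\mathbb R^d$ and every symmetric norm,*
$$
\|x\|\le4\,\|x\|_{\tau(y)}\,\|y\|.
$$

*Proof.* The profile is dyadic because $C_k(y)/2\le C_{2k}(y)\le C_k(y)$. The bound $\|y\|_{\tau(y)}\le1$ holds by definition.

Let $\lambda=\|x\|_{\tau(y)}$. Given $k'\in\{1,\dots,d\}$, choose $k\in K$ with $k\le k'<2k$. Then
$$
C_{k'}(x)\le C_k(x)\le\lambda\tau_k(y)\le2\lambda C_k(y)\le4\lambda C_{k'}(y).
$$
Now apply Lemma 2.2. ∎

A symmetric norm is *normalized* if $\|e_1\|=1$. In that case $\|x\|_\infty\le\|x\|\le\|x\|_1$. Any symmetric norm can be normalized by rescaling it together with the radius.

**Theorem 4.2.** *Given $P$, $r>0$, and $\rho>0$, one can build a randomized data structure of size $O(d^3\log d\cdot n^{1+\rho}\log n)$, in time $O(d^3\log d\cdot n^{1+\rho}\log^2n)$, with the following property.*

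*A query consists of a point $q$ and a normalized symmetric norm. If some $p^*\in P$ satisfies $\|q-p^*\|\le r$, then with probability at least $2/3$ the structure reports $p\in P$ with*
$$
\|q-p\|\le O(c(d,\rho))\,r.
$$
*A query takes time $O(d^2\log d\log n)$ plus $O(d\log d)$ evaluations of the norm. All implied constants are absolute.*

*Proof.* For each dyadic profile with $\tau_1\in[r/d,2r]$, build the tree of Theorem 3.4 with parameter $\rho/4$. There are at most $d(2+\log_2d)$ such profiles. To answer a query, search every tree and report the closest returned point. The resource bounds follow from Theorem 3.4.

Let $y=q-p^*$ if $\|q-p^*\|_\infty\ge r/d$, and let $y=(r/d,\dots,r/d)$ otherwise. In both cases,
$$
\|y\|\le r,\qquad r/d\le\|y\|_\infty\le r,\qquad \|q-p^*\|_{\tau(y)}\le1.
$$
Thus a tree was built for $\tau(y)$. With probability at least $2/3$, it returns a point $p$ with $\|q-p\|_{\tau(y)}\le6R+1$. By Lemma 4.1, $\|q-p\|\le4(6R+1)r$. Finally, $R=O(c(d,\rho/4))=O(c(d,\rho))$. ∎

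On a grid, we can dispense with the radius and treat all norms at once.

**Theorem 4.3.** *Let $P\subseteq\{0,\dots,\Delta\}^d$, $\rho>0$, and $N=d(1+\lceil\log_2\Delta\rceil)$. There is a randomized data structure of size $O(N\log N\cdot d^2n^{1+\rho}\log n)$ that, given $q\in\{0,\dots,\Delta\}^d$, outputs a list $L\subseteq P$ of $O(N\log N)$ points in time $O(N\log N\cdot d\log n)$. With probability at least $2/3$,*
$$
\min_{p\in L}\|q-p\|\le O(c(d,\rho))\min_{p\in P}\|q-p\|
$$
*holds simultaneously for all symmetric norms.*

*Proof.* The case $q\in P$ is detected by binary search in lexicographic order, so assume $q\notin P$. Then $1\le\|q-p\|_\infty\le\Delta$ for every $p\in P$. Hence $\tau(q-p)$ is one of the at most $N$ dyadic profiles with $1\le\tau_1\le2^{\lceil\log_2\Delta\rceil}$.

For each of these profiles, build $\lceil\log_3(3N)\rceil$ independent trees with parameter $\rho/4$. Let $L$ consist of all points that they return.

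Call a profile *realized* if it equals $\tau(q-p)$ for some $p\in P$. By Theorem 3.4, the probability that all trees of a given realized profile fail is at most $1/(3N)$. So, with probability at least $2/3$, every realized profile $\tau$ has a point $p_\tau\in L$ with $\|q-p_\tau\|_\tau\le6R+1$.

On this event, Lemma 4.1 gives
$$
\|q-p_{\tau(q-p)}\|\le4(6R+1)\|q-p\|
$$
for every $p\in P$ and every symmetric norm. ∎

## 5 Conclusions

Every symmetric norm admits near neighbor search with approximation $O(\log\log d)$, space $\mathrm{poly}(d)\,n^{1+\rho}$, and query time $\mathrm{poly}(d)\log n$, and one data structure serves all of them. The threshold formula for CVaR reduces the problem to single coordinates, and the regret bound for exponential weights absorbs the errors caused by sampling.

Some differences from Indyk's $\ell_\infty$ structure remain. Ours is randomized and has larger polynomial factors in $d$. Its approximation also contains the term $\rho^{-1}\log(1+1/\rho)$, which matters only when $\rho$ is smaller than every fixed power of $1/\log d$.

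## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Fix $u\in[0,2)$, and let $\theta_1<\dots<\theta_M$ be bad positions in $u+2\mathbb Z$. Put $I_s=-\log\bar F(\theta_s-1)$. Since $\theta_{s+1}-1\ge\theta_s+1$ and $\theta_s$ is bad,
$$
I_{s+1}>(1+\rho/2)I_s.
$$
Moreover, $I_1\ge\log(3/2)>1/3$ and $I_M<\log(1/\delta)$. Hence $(1+\rho/2)^{M-1}\le3\log(1/\delta)$, that is, $M\le B/2$. Integrating over $u\in[0,2)$ proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Let $\nu$ be a median of $X$. Exclude every $\theta$ for which one of the following holds:

- $|\theta-\nu|\le1$;
- $\theta$ is bad for $X$, or $-\theta$ is bad for $-X$;
- $\theta-1$ or $\theta+1$ is an atom of $X$.

By Lemma 3.1, the excluded set has measure at most $2+2B<R$. So some $\theta\in[2R,3R]$ remains.

Suppose that $\theta>\nu+1$. Then $h=\bar F(\theta-1)\le1/2$ and $l=1-\bar F(\theta+1)$. If $h\le\delta$, then (2) is immediate. Otherwise, since $\theta$ is not bad,
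$$
h^{1+\rho}\le h^{1+\rho/2}\le\bar F(\theta+1)=1-l,
$$
and (2) follows.

If $\theta<\nu-1$, apply the same argument to $-X$ and $-\theta$. This exchanges $h$ and $l$, because $\theta\pm1$ are not atoms. ∎

### A.3 Proof of Lemma 3.3

Write $t=\bar F(\theta-1)$ and $t'=\bar F(\theta+1)$. Then
$$
h=t+\gamma\hat t(1-t)\le(1+\gamma)\hat t,\qquad l=1-(1-\gamma)t'.
$$

**Case 1: $t\le\delta$.** Here $h\le2\delta$ and $l\le1$, so (2) holds.

**Case 2: $t>\delta$.** Here $\hat t=t$, and $t'\ge t^{1+\rho/2}$ because $\theta$ is not bad. Since $t\le2/3$, we have $t^{\rho/2}\le e^{-\rho/5}$. Also,
$$
\gamma(3+\rho)=\frac{3\varepsilon+\varepsilon\rho}{20}\le\frac\rho5.
$$
Therefore,
$$
h^{1+\rho}\le(1+\gamma)^{1+\rho}\,t^{\rho/2}\,t'\le e^{\gamma(1+\rho)-\rho/5}\,t'\le e^{-2\gamma}t'\le(1-\gamma)t'=1-l.
$$
Since $l^{1+\rho}\le l$, this proves (2). ∎
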